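# Moving between solutions of Horn constraints: connectivity dichotomies for linear and interval constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one solution of a set of Horn linear constraints can be moved continuously to another without violating any constraint. We show that this problem is PSPACE-complete, even for the Ord-Horn subclass of Allen's algebra, while it is in PTIME for the generalized linear constraints of Lassez and McAloon. These results belong to two classifications. For every finite set of rational semilinear relations, used together with linear inequalities, the problem is in PTIME or PSPACE-complete according to a decidable geometric condition. In the tractable case two straight moves always suffice. For every subclass of Allen's algebra that contains the relation *meets*, the problem is in PTIME if the subclass lies in one of four explicit classes, and PSPACE-complete otherwise. Each of the four tractable classes has instances that need exponentially many straight moves.

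*Keywords:* Linear constraints; Horn constraints; Connectivity; Interval algebra; Dichotomy

## 1. Introduction

A *Horn constraint* is a disjunction of linear disequations and at most one weak linear inequality. Koubarakis [11], and independently Jonsson and Bäckström [9], proved that consistency of Horn constraints is decidable in PTIME. The class extends both the generalized linear constraints of Lassez and McAloon [13] and the Ord-Horn constraints of Nebel and Bürckert [15]. The boundary of tractable consistency is now well understood. Bodirsky, Jonsson and von Oertzen [2] showed that adding any non-Horn semilinear relation to linear programming gives an NP-hard problem. Krokhin, Jeavons and Jonsson [12] classified all subclasses of Allen's interval algebra [1].

The algorithm of [11] rests on a geometric observation. A Horn constraint removes an affine space or a *half affine space* from a polyhedron, and finitely many such sets of lower dimension cannot cover the polyhedron. They can, however, obstruct movement inside it. This suggests a question: *given two solutions, can we decide whether a path of solutions joins them?* In temporal terms, we want to turn one schedule gradually into another while keeping it valid.

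The closest earlier work concerns Boolean formulas. Gopalan, Kolaitis, Maneva and Papadimitriou [6] classified the problem of joining two satisfying assignments by single flips (see also [17]). In their setting, tractable satisfiability implies tractable connectivity between two solutions, and the tractable cases are those with short paths. Over the reals, PSPACE-hardness for unrestricted disjunctions of inequalities is familiar from motion planning [7], and membership in PSPACE holds even for polynomial constraints [3]. Continuous change of qualitative relations has been studied in [4, 5], and Ragni and Wölfl [16] posed the problem of transforming one qualitative scenario into another. Westphal et al. [18] proved NP-completeness results for a given sequence of point networks linked by continuity conditions. We know of no earlier treatment of the question for Horn constraints, and of no classification for semilinear or interval languages.

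We prove the following results.

- We introduce *tame* relations, which include generalized linear constraints. For a finite set of tame relations, used with linear inequalities, connectivity is in PTIME and two straight moves suffice (Theorem 3.1). Tameness is decidable (Theorem 3.2).
- Any rational semilinear relation that is not tame, used with linear inequalities, makes connectivity PSPACE-complete (Theorem 4.1). The Horn constraint $x\ne0\vee y\le0$ is an example.
- We classify the subclasses of Allen's algebra that contain *meets* (Theorem 6.1). The pointisable subclass is tractable and the Ord-Horn subclass is PSPACE-complete. With *meets*, the relation "does not start" is tractable, and so is "does not finish", but the two together are PSPACE-complete.
- The four tractable interval classes can require exponentially long paths (Theorem 6.2). Their algorithm decides connectivity without constructing a path.

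Thus neither of the two features of the Boolean case mentioned above carries over to interval constraints.

Section 2 fixes terminology. Sections 3 and 4 prove the two sides of the semilinear dichotomy. Section 5 gives an algorithm for a class of Ord-Horn constraints, which Section 6 uses to classify interval relations. Section 7 lists open problems.

## 2. Preliminaries

Variables range over the reals. A set is *semilinear* if it is defined by a Boolean combination of linear inequalities with rational coefficients. Affine maps and forms have rational coefficients. We write $Sol(C)$ for the solution set of $C$, and $\operatorname{Aff}$, $\operatorname{cl}$, $\operatorname{ri}$ for affine hull, closure and relative interior. A *component* is a connected component.

A *generalized linear constraint* is a weak linear inequality or a disjunction of linear disequations. An *Ord-Horn constraint* is a Horn constraint whose disjuncts have the form $a\le b$ or $a\ne b$. A strict inequality inside a Horn constraint abbreviates two Horn constraints, one with $\le$ and one with $\ne$.

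**Definition 2.1.** Let $\Gamma$ be a finite set of semilinear relations. A *$\Gamma$-constraint* is a weak linear inequality or a condition $g(\bar x)\in R$, where $R\in\Gamma$ and $g$ is affine. The problem $\mathrm{Conn}(\Gamma)$ is the following: given a finite set $C$ of $\Gamma$-constraints and rational solutions $s,t$, decide whether $s$ and $t$ lie in the same component of $Sol(C)$.

Allowing $R$ to be applied only to variables gives an equivalent problem, since the coordinates of $g$ can be named by equations.

**Definition 2.2.** A connectivity problem *needs long paths* if, for some $\varepsilon>0$, it has yes-instances of arbitrarily large size $N$ in which every polygonal path from $s$ to $t$ has at least $2^{N^\varepsilon}$ segments.

Let $\Phi$ be a finite set of affine forms. A *cell* is a nonempty set obtained by prescribing the sign of every form in $\Phi$. Cells are convex and relatively open, and their rational points are dense. Two cells are *adjacent* if one lies in the closure of the other, which can be read off their sign vectors. A point $p\in K$ *sees* $z$ in $K$ if $[p,z]\subseteq K$. We use four elementary facts.

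**(F1)** The components of a union of cells correspond to the components of its adjacency graph. Two rational points of a component are joined inside it by a polygonal path with rational vertices.

**(F2)** A semilinear subset of a convex semilinear set $Q$ is dense in $Q$ exactly when its complement in $Q$ has lower dimension. Hence finitely many dense semilinear subsets have a dense intersection.

**(F3)** Let $L$ be an affine space and let $P\neq\emptyset$ be a closed convex union of sets $G\cap L$, with $G$ a cell. Then $P$ is defined within $L$ by inequalities $\pm f\ge0$ with $f\in\Phi$. Indeed, every face of $P$, including $P$, contains a set $G\cap L$ of its own dimension, so its affine hull is cut out of $L$ by equations $f=0$.

**(F4)** The points seen by a rational point $p$ in a semilinear set form a semilinear set. Indeed, $(p,z]$ meets a cell $G$ exactly when, for some $\lambda\ge0$, the numbers $f(z)+\lambda f(p)$ have the signs prescribed by $G$.

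All connectivity problems in this paper are in PSPACE. We can guess a walk through adjacent cells, store one sign vector at a time, test it by linear programming, and apply Savitch's theorem. Our lower bounds start from the following result.

**Theorem 2.1** ([6]). *It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula $\varphi$ are joined by single flips through satisfying assignments. There is a family of yes-instances requiring $2^{|\varphi|^{\Omega(1)}}$ flips.*

## 3. Deciding connectivity

The sets in [2] are characterized by a condition on segments, called essential convexity. For connectivity we need a condition on triangles.

**Definition 3.1.** A semilinear set $R$ is *tame* if the following holds for all non-collinear rational points $p,a,b$. If $[p,a]\cup[p,b]\subseteq R$, then all but finitely many points of the open triangle $pab$ lie in $R$.

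**Example 3.1.** Convex sets are tame. The complement of an affine space is tame, because a line through two points of the open triangle meets $[p,a]\cup[p,b]$. Hence generalized linear constraints are tame. So are the non-Horn sets $\{0,1\}$ and $\{y>0\}\cup\{(0,0),(1,0)\}$.

The Horn constraint $x\ne0\vee y\le0$ is not tame, as shown by $p=(0,0)$, $a=(-1,1)$, $b=(1,1)$.

Tameness is preserved by finite intersections. It is preserved by affine preimages, since a triangle with a degenerate image is mapped into the image of $[p,a]\cup[p,b]$. A component of a tame set is tame, since an open triangle remains connected after finitely many points are deleted.

Algorithm COMPONENT (Fig. 1) maintains a polyhedron containing the component of $s$. It restricts each constraint to the affine hull of this polyhedron and keeps only the part reachable from $s$. This may lower the dimension and split other constraints, so the step is repeated. The *forms of $c$* are the affine forms in the definition of the constraint $c$.

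```
Algorithm COMPONENT
Input:  A set C of tame constraints and a rational solution s.
Output: Inequalities I such that Sol(C ∪ I) is the component of s.

I := ∅
Repeat
    L := Aff(Sol(I))
    For each c in C do
        K_c := the component of s in Sol(c) ∩ L
        Add to I every inequality f ≥ 0 or −f ≥ 0,
            with f a form of c, that holds throughout K_c
    End For
Until I is unchanged
Return I
```

Fig. 1. Computing a component for tame constraints.

Correctness depends on the following lemma.

**Lemma 3.1.** *Let $K$ be a nonempty connected tame set. Then $\operatorname{cl}K$ is convex, and every rational point of $K$ sees a dense subset of $\operatorname{cl}K$.*

**Proof.** Let $d=\dim K$ and let $G\subseteq K$ be a cell of dimension $d$. Call a rational point of $K$ *good* if it sees a dense subset of $G$. Rational points of $G$ are good. A good point lies in $\operatorname{Aff}G$, since otherwise its segments to $G$ would fill a subset of $K$ of dimension $d+1$.

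Suppose that $p$ is good and sees a rational point $q$. We show that $q$ is good. Let $U$ be a nonempty relatively open subset of $G$. By (F2) and (F4), $p$ sees a rational $z\in U$. If $p,q,z$ are collinear, then $q$ sees $z$. Otherwise only finitely many points of the open triangle $pqz$ lie outside $K$. Then $q$ sees all but finitely many points of $(p,z)$. Those close to $z$ lie in $U$, because $p\in\operatorname{Aff}G$. Thus $q$ is good.

By (F1), every rational point of $K$ is good. Any two rational points $p,q\in K$ therefore see a common rational point, and tameness gives $[p,q]\subseteq\operatorname{cl}K$. Hence $\operatorname{cl}K$ is convex. The $d$-dimensional cells of $K$ are then dense in $\operatorname{cl}K$, and $G$ was an arbitrary one of them. □

**Theorem 3.1.** *If all relations of the finite set $\Gamma$ are tame, then $\mathrm{Conn}(\Gamma)$ is in PTIME, and every yes-instance has a path with at most two segments. This remains true if disjunctions of disequations of unbounded length are allowed.*

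**Proof.** Let $K$ be the component of $s$ in $Sol(C)$. The algorithm preserves $K\subseteq Sol(I)$: if $K\subseteq L$, then $K\subseteq K_c$ for every $c$.

At termination put $Q=Sol(I)$, so that $L=\operatorname{Aff}Q$. Each $K_c$ is connected and tame. Lemma 3.1 and (F3) give
$$Q\subseteq\operatorname{cl}K_c\subseteq L.$$
Let $z$ be a rational point of $Sol(C)\cap Q$. Components are relatively closed, so $z\in K_c$ for every $c$. By Lemma 3.1, $z$ sees in $K_c$ a dense subset of $\operatorname{cl}K_c$. Since $Q$ is convex and has full dimension in $L$, it sees a dense subset of $Q$. The same holds for $s$. By (F2) and (F4), some point is seen by both $s$ and $z$ in every $K_c$.

Thus two segments join $s$ to $z$ in $Sol(C)\cap Q$. Every component of this set has a rational point, so $K=Sol(C)\cap Q$. It remains only to test whether $t$ satisfies $I$.

The set $I$ consists of input forms and their negations. Hence there are linearly many rounds and its coefficients do not grow. The space $L$ is found by linear programming. For a constraint $g(\bar x)\in R$, the components of $Sol(c)\cap L$ are the preimages in $L$ of the components of $R\cap g(L)$. As $R$ is fixed, we find these, and the inequalities valid on them, by testing which of its constantly many cells meet $g(L)$.

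For a disjunction of disequations, $Sol(c)\cap L$ is $L$ minus a proper, possibly empty, affine subspace. If that subspace is a hyperplane of $L$, then $K_c$ is the open side containing $s$. Otherwise $\operatorname{cl}K_c=L$. Both cases are handled in PTIME. □

The next theorem shows how close tame sets are to those of Lassez and McAloon. Away from the relative boundary of its closure, each component is a polyhedron with whole affine spaces removed. A *flat* is a nonempty set defined by some, possibly none, of the equations $f=0$ with $f\in\Phi$.

**Theorem 3.2.** *A union $R$ of cells is tame if and only if, for every flat $L$ and every component $K$ of $R\cap L$,*

1. *$\operatorname{cl}K$ is convex, and*
2. *$\operatorname{Aff}(G)\cap K=\emptyset$ for every cell $G\subseteq\operatorname{ri}(\operatorname{cl}K)\setminus K$.*

*In particular, tameness is decidable.*

**Proof.** Let $R$ be tame. Lemma 3.1 gives (1). If (2) fails, take rational points $p\in\operatorname{Aff}(G)\cap K$ and $w\in G$. The set seen by $p$ and its reflection in $w$ are both dense in $\operatorname{cl}K$ near $w$. So $p$ sees rational points $a,b$ with midpoint $w$. As $w\notin K$, the points $p,a,b$ are not collinear. The points of $(p,w)$ close to $w$ lie in $G$ and in the open triangle, which contradicts the tameness of $K$.

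Conversely, assume (1) and (2), and take a triangle with $[p,a]\cup[p,b]\subseteq R$. Let $L$ be the smallest flat containing it, and let $K$ be the component of $p$ in $R\cap L$. The triangle lies in $\operatorname{cl}K$. Faces of $\operatorname{cl}K$ span flats, so it lies in no proper face. Hence the open triangle lies in $\operatorname{ri}(\operatorname{cl}K)$. If infinitely many of its points are outside $K$, then two of them are in one cell $G$. The line through them meets $[p,a]\cup[p,b]$, contrary to (2). □

## 4. Constraints that are not tame

All our hardness proofs construct the following device.

**Definition 4.1.** A *switch* is a finite set $D$ of constraints with two distinguished variables $x,y$, together with a path $\gamma:[0,1]\to Sol(D)$ with rational endpoints, such that:

1. no point in the component containing $\gamma$ has both $x>0$ and $y>0$;
2. $x\ge3$ at $\gamma(0)$, $y\ge3$ at $\gamma(1)$, and $x,y\ge-1$ along $\gamma$.

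**Example 4.1.** The Horn constraints
$$x\ne0\vee y<0,\qquad y\ne0\vee x<0$$
remove the boundary of the positive quadrant. With the path $(3,-1)\to(-1,-1)\to(-1,3)$, they form a switch. The component containing this path is the non-Horn set $x<0\vee y<0$.

**Lemma 4.1.** *Fix a switch $D$. Connectivity is PSPACE-hard and needs long paths for systems consisting of copies of $D$ and inequalities $z_1+\dots+z_r\ge1$ with $r\le3$. The same holds with "$>0$" in place of "$\ge1$". We may require that the sums are pairwise disjoint, that each contains only copies of $x$ or only copies of $y$, and that copies of $D$ share only distinguished variables.*

**Proof.** Let $\varphi$ be a 3-CNF formula without tautological clauses. Introduce a variable $x_o$ for each occurrence $o$ of a literal, and a variable $y_\ell$ for each literal $\ell$. Impose:

- $\sum_{o\in\kappa}x_o\ge1$ for each clause $\kappa$;
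- $y_v+y_{\neg v}\ge1$ for each propositional variable $v$;
- a copy of $D$ on $(x_o,y_{\neg\ell})$, with its other variables fresh, for each occurrence $o$ of $\ell$.

The *block* of $\ell$ consists of $y_{\neg\ell}$ and the copies of $D$ for the occurrences of $\ell$. For a satisfying assignment $\alpha$, put the blocks of true literals at $\gamma(0)$ and those of false literals at $\gamma(1)$. Every sum has a term at least $3$ and no term below $-1$. So this is a solution, which we call $s_\alpha$.

Suppose that a flip between satisfying assignments makes $\ell$ false. Move the whole block of $\ell$ along $\gamma$, and then move the block of $\neg\ell$ backwards along $\gamma$. Each clause has a literal that is true under both assignments, and one of $y_\ell,y_{\neg\ell}$ is at least $3$ at all times. Hence this is a path of solutions.

Conversely, take a polygonal path from $s_\alpha$ to $s_\beta$. Every copy of $D$ stays in the component of $\gamma$. At a point of the path, let $A$ be the set of literals having an occurrence $o$ with $x_o>0$. This set meets every clause. It is also consistent: $\ell\in A$ gives $y_{\neg\ell}\le0$, hence $y_\ell>0$, hence $\neg\ell\notin A$. The assignments making $A$ true therefore form a nonempty subcube of satisfying assignments. The first subcube contains $\alpha$ and the last contains $\beta$.

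Each segment splits into $O(|\varphi|)$ points and open intervals on which $A$ is constant. The set $A$ at a point is contained in the set $A$ on a neighbouring interval, so consecutive subcubes are nested. A path with $k$ segments thus gives a sequence of $O(k|\varphi|^2)$ flips. The argument is the same for sums $>0$, and Theorem 2.1 completes the proof. □

We now show that every failure of tameness contains the same local pattern. A *cone* is a set closed under multiplication by positive reals. It need not be convex or contain the origin.

**Lemma 4.2.** *If the semilinear set $R\subseteq\mathbb R^k$ is not tame, there are an affine map $g:\mathbb R^2\to\mathbb R^k$ and a cone $T$ such that $g^{-1}(R)$ agrees with $T$ on $[-3,3]^2$, $(0,1)\notin T$, and a path in $T$ joins $(1,1)$ to $(-1,1)$.*

**Proof.** Passing to an affine preimage, assume that $R\subseteq\mathbb R^2$ and that tameness fails for $p=(0,0)$, $a=(1,0)$, $b=(0,1)$. Include the three sides among the lines defining the cells. Let $E$ be the union of the cells of positive dimension that lie in the open triangle and outside $R$. Then $E\ne\emptyset$, and $\operatorname{cl}E$ is a finite union of rational polytopes.

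Choose a rational linear form $h$ close to $x+y$ with a unique minimum point $v$ on $\operatorname{cl}E$. The point $v$ is rational. Since $E$ has a point with $x+y<1$, we can ensure that $v\notin[a,b]$.

Near $v$, the sets $R$ and $\operatorname{cl}E$ agree with $v+T_0$ and $v+E_0$, where $T_0,E_0$ are cones and $E_0$ is closed. We have $h>0$ on $E_0\setminus\{0\}$. A direction that points into the open triangle and is outside $E_0$ belongs to $T_0$. Choose a rational direction $u_0\ne0$ with $v+\varepsilon u_0\in E$ for all small $\varepsilon>0$. Then $u_0\notin T_0$ and $h(u_0)>0$.

We claim that there are rational directions $u_-,u_+$ in the half-plane $h>0$, strictly on opposite sides of $u_0$, that are joined by a path in $T_0$.

- If $v=p$, take the directions of $a$ and $b$. They are joined through the origin.
- If $v$ lies inside $[p,a]$ or $[p,b]$, take the direction along that side away from $p$. For the other direction, take one that points into the triangle and is close enough to the line $h=0$ to avoid $E_0$. Again they are joined through the origin.
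- If $v$ lies in the open triangle, take two directions so close to the two halves of the line $h=0$ that $E_0\setminus\{0\}$ lies strictly between them. They are joined around the origin, on the side away from $E_0$.

Rescale $u_\pm$ so that $u_-+u_+=2u_0$. For a small rational $\varepsilon>0$, the map
$$g(x,x')=v+\varepsilon\bigl(x(u_+-u_-)/2+x'u_0\bigr)$$
has the required properties. □

**Theorem 4.1.** *Let $\Gamma$ be a finite set of semilinear relations. If all of them are tame, $\mathrm{Conn}(\Gamma)$ is in PTIME. Otherwise it is PSPACE-complete and needs long paths.*

**Proof.** By Theorem 3.1 and Lemma 4.1, it suffices to build a switch from the cone $T$ of Lemma 4.2. Require that $(x,x')$ and $(y,y')$ lie in $T\cap[-3,3]^2$, and add
$$y\le3x',\qquad x\le3y',\qquad x'+y'\ge\tfrac12 .$$
If $x=0$, then $x'\le0$, so $y\le0$ and $y'>0$. The last inequality gives $y\ne0$, so $y<0$. Symmetrically, $y=0$ implies $x<0$. No solution therefore lies over the boundary of the quadrant $x,y>0$.

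Start at $(x,x')=(3,3)$ and $(y,y')=(-1,1)$. Scale the path of Lemma 4.2 by some $\delta>0$ so that it lies in $[-\frac13,\frac13]^2$. Move $(x,x')$ straight to $(\delta,\delta)$, along the scaled path to $(-\delta,\delta)$, and straight to $(-1,1)$. Throughout, $-1\le x\le3$ and $x'\ge-\frac13$, so all constraints hold. Then move $(y,y')$ along the same route in reverse. This gives the path $\gamma$. □

## 5. Reasoning with forward Ord-Horn constraints

Without arbitrary linear inequalities, tameness is no longer the only source of tractability. A second source is the direction of time.

**Definition 5.1.** A set $C$ of Ord-Horn constraints is *forward* if each member has one of the forms
$$a\le b,\qquad a\ne b,\qquad a\ne b\vee c\le d,\qquad a\ne b\vee c\ne d,$$
where in the last two forms, for each $e\in\{c,d\}$, either $C\models a<e$ or $C\models b<e$. In the last three forms, $\{a,b\}$ is the *trigger*.

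In a forward set, the disjunction triggered by a coincidence restricts only points that come later. We can therefore prepare each crossing by first rearranging the later points.

**Lemma 5.1.** *Let $C$ be consistent and forward. Suppose that for all variables $a,b$, either $C\models a\le b$, or $C\models b\le a$, or $C\cup\{a=b\}$ is consistent. Then $Sol(C)$ is connected.*

**Proof.** Identify variables that are equal in all solutions. If a trigger collapses, replace its constraint by the second disjunct. Add all entailed inequalities $a\le b$. The hypotheses still hold, and the inequalities now form a partial order $\preceq$.

For an upward closed set $U$ of variables, let $C_U$ consist of the constraints with all variables in $U$. We prove by induction on $|U|$ that $Sol(C_U)$ is connected. The case $U=\emptyset$ is trivial.

Call an assignment *generic* if it is injective and respects $\preceq$. A generic assignment solves $C_U$, since no trigger is tied. A short move from any solution towards a generic assignment passes only through generic assignments. Generic assignments with the same order form a convex set. Finally, any two linear extensions of $\preceq$ are linked by exchanges of consecutive incomparable elements. It is therefore enough to realize one such exchange.

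Let $a,b$ be consecutive and incomparable in a generic assignment, and let $W$ be the set of variables after them. Then $W$ is upward closed and smaller than $U$. Choose a number $M$ above the values of $a,b$ and below those of $W$. By hypothesis, $C$ has a solution $w$ with $a=b$.

The set $Sol(C_W)$ is connected by induction. So is $Sol(C_W)\cap(M,\infty)^W$, which is its image under an increasing homeomorphism $\mathbb R\to(M,\infty)$. Within this set, move the variables of $W$ until they have the same order and ties as in $w$. All inequalities of $C_U$ hold during the move. Any tied trigger lies in $W$, so its constraint belongs to $C_W$ and also holds.

Now let $a$ and $b$ pass each other. Every constraint with trigger $\{a,b\}$ has a second disjunct that is true in $w$. Each variable of this disjunct is strictly above $a$ or $b$ in $\preceq$. As $a,b$ are incomparable and consecutive, that variable lies in $W$. Hence the disjunct is true when $a$ and $b$ coincide. Moving $W$ back completes the exchange. □

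Algorithm FORWARD (Fig. 2) finds the strict inequalities of $s$ that can never be undone. For a set $F$ of strict inequalities, $F^{\le}$ denotes the corresponding weak inequalities.

```
Algorithm FORWARD
Input:  A forward set C and a rational solution s.
Output: Strict inequalities F such that Sol(C ∪ F) is the component of s.

F := all inequalities a < b that hold in s
While some (a < b) in F makes C ∪ F^≤ ∪ {a = b} consistent do
    Remove a < b from F
End While
Return F
```

Fig. 2. Computing a component for forward constraints.

**Theorem 5.1.** *Algorithm FORWARD is correct and runs in PTIME.*

**Proof.** The algorithm makes polynomially many Ord-Horn consistency tests, each in PTIME [11, 15]. At termination,
$$Sol(C\cup F)=Sol(C\cup F^{\le}).$$
This set contains $s$ and is both open and closed in $Sol(C)$.

To show that it is connected, apply Lemma 5.1 to the forward set $C\cup F$. If $a=b$ in $s$, then $s$ witnesses the hypothesis for this pair. If $a<b$ remains in $F$, then $a\le b$ is entailed. If $a<b$ was removed, the test that removed it had a solution with $a=b$. This solution satisfies the final $F^{\le}$, and therefore the final $F$. □

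## 6. Connectivity in Allen's algebra

An interval $i$ is a pair $i^-<i^+$. As in [11], the basic relations are $b,m,o,d,s,f,eq$ and the inverses $bi,mi,oi,di,si,fi$, and $\mathscr A$ is the set of their unions. The Ord-Horn subclass $\mathscr H$ consists of the relations definable by Ord-Horn constraints on endpoints. The pointisable subclass $\mathscr P$ consists of those definable without disjunctions. For $\mathscr S\subseteq\mathscr A$, the problem $\mathrm{Conn}(\mathscr S)$ is defined as before, but the only constraints allowed are $i\,R\,j$ with $R\in\mathscr S$.

### 6.1. The classification

We use a planar picture of interval relations in the manner of Ligozat [14]. Put $x=i^--j^-$ and $y=i^+-j^+$. The basic relations occupy the following sign cells.

| | $x<0$ | $x=0$ | $x>0$ |
|---|---|---|---|
| $y>0$ | $di$ | $si$ | $oi,\ mi,\ bi$ |
| $y=0$ | $fi$ | $eq$ | $f$ |
| $y<0$ | $b,\ m,\ o$ | $s$ | $d$ |

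Their adjacency graph (cf. [4]) consists of the cycle $o,s,d,f,oi,si,di,fi$, the vertex $eq$ joined to all of this cycle, and the paths $b,m,o$ and $oi,mi,bi$.

A *piece* of a relation is one of its components. The *shape* of a piece is the union of the sign cells of its basic relations, which is a connected cone. We denote sign cells by pairs such as $(+,0)$. The adjacency graph gives two facts.

- A piece is defined by its shape together with weak or strict inequalities comparing $i^+$ with $j^-$ and $j^+$ with $i^-$.
- If the shape is not a single quadrant, then for intervals with $i^-<j^+$ and $j^-<i^+$ the piece is defined by its shape alone.

**Definition 6.1.** A shape $T$ is

- *simple* if $T\cup\{(0,0)\}$ is convex;
- *forward* if it is defined by a conjunction of conditions $x\sim0$, $y\sim0$ and $x\ne0\vee y\sim0$, where each $\sim$ is one of $\le,\ge,\ne$;
- an *open forward slit* if it is $x\ne0\vee y<0$ or $x\ne0\vee y>0$.

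The class $\mathscr F$ consists of the relations all of whose shapes are forward. The class $\mathscr F^\circ$ consists of the relations each of whose shapes is simple or an open forward slit. Exchanging $x$ and $y$ defines the *backward* notions and the classes $\mathscr B$ and $\mathscr B^\circ$.

**Theorem 6.1.** *Let $\mathscr S\subseteq\mathscr A$ contain $\{m\}$. If $\mathscr S$ is contained in one of $\mathscr F,\mathscr F^\circ,\mathscr B,\mathscr B^\circ$, then $\mathrm{Conn}(\mathscr S)$ is in PTIME. Otherwise it is PSPACE-complete.*

**Example 6.1.** Write $\neg R$ for the complement of $R$. The subclass $\mathscr P$ lies in all four classes. The relation $\neg\{s\}$ lies only in $\mathscr F$. The relation $\neg\{f\}$, which is used in [11, Section 7.2] to study global consistency, lies only in $\mathscr B$. The relation $\neg\{s,eq\}$ lies exactly in $\mathscr F$ and $\mathscr F^\circ$, and $\{o,eq\}$ exactly in $\mathscr F^\circ$ and $\mathscr B^\circ$. By symmetry, the four classes are pairwise incomparable. The Ord-Horn relation $\{d,o,eq\}$ lies in none of them.

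**Corollary 6.1.** *$\mathrm{Conn}(\mathscr P)$ is in PTIME, while $\mathrm{Conn}(\mathscr H)$ is PSPACE-complete. Hardness already holds for $\{\{m\},\neg\{s\},\neg\{f\}\}$ and for $\{\{m\},\{d,o,eq\}\}$.*

Reversing time exchanges the forward and backward notions and only swaps the arguments of $m$. We use this symmetry freely.

A *sign change* replaces $x$ by $-x$ or $y$ by $-y$. A shape *has a forward slit* if, after a sign change if necessary, it contains $(-,+)$ and $(+,+)$ but not $(0,+)$.

**Lemma 6.1.** *Let $T$ be a shape.*

1. *If $\operatorname{cl}T$ is not convex, then after sign changes $T$ misses $(+,+)$ but has a point with $x>0$ and a point with $y>0$.*
2. *If $\operatorname{cl}T$ is convex, then $T$ is definable by Ord-Horn constraints on the endpoints. If in addition $T$ has no forward or backward slit, it is simple.*
3. *If $T$ has a forward slit, it contains the origin or is an open forward slit.*
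4. *If $\operatorname{cl}T$ is convex and $T$ is not forward, then after sign changes $T$ contains $(+,+)$, misses $(+,0)$, and contains either the origin or all of $(0,+),(-,+),(-,0)$.*

**Proof.** (1) A connected subset of an axis is convex. So the sets $X,Y$ of nonzero signs taken by $x,y$ on $T$ are both nonempty. If $T$ contained every quadrant in $X\times Y$, then $\operatorname{cl}T$ would be the closure of their union, which is convex. Hence one of these quadrants is missing.

(2) By (F3), $\operatorname{cl}T$ is defined by weak sign conditions. We obtain $T$ by deleting some open half-axes and possibly the origin, and each deletion is a Horn constraint. If there is no slit, no deleted half-axis lies in $\operatorname{ri}(\operatorname{cl}T)$. Deleting boundary rays while keeping the origin preserves convexity.

(3) Without the origin, a path from $(-,+)$ to $(+,+)$ must use all the remaining cells of the cycle.

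(4) The condition $y\neq0$ is forward, and so is the deletion of any cell of the line $x=0$. Hence $T$ meets the line $y=0$, and some half of that line lies in $\operatorname{cl}T\setminus T$. After sign changes this half is $(+,0)$, and the adjacent quadrant $(+,+)$ lies in $T$. If the origin is missing, then $T$ contains $(-,0)$, and a path to it from $(+,+)$ must cross $(0,+)$ and $(-,+)$. □

### 6.2. The tractable cases

**Lemma 6.2.** *$\mathrm{Conn}(\mathscr F)$ and $\mathrm{Conn}(\mathscr F^\circ)$ are in PTIME.*

**Proof.** Replace each relation by the piece satisfied by the initial solution $s$. This does not change the component of $s$. Reject if $t$ violates one of the pieces.

For $\mathscr F$, the resulting endpoint constraints are forward. Each disjunction has a trigger $\{i^-,j^-\}$ and a second disjunct on $i^+,j^+$. So Theorem 5.1 applies.

For $\mathscr F^\circ$, the solution set has the form $K\cap O$. The set $K$ is convex and Ord-Horn definable. It is given by the endpoint inequalities, including $i^-<i^+$, and by the sets $T\cup\{(0,0)\}$ for the simple shapes $T$. The set $O$ is open. It is given by the open forward slits and by constraints $x\ne0\vee y\ne0$.

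By (F3), $\operatorname{ri}K$ is defined by equalities and strict inequalities between endpoints, and we can find these by Ord-Horn consistency tests. Thus $\operatorname{ri}K\cap O$ is defined by a forward set.

Take a rational $k\in\operatorname{ri}K$ and write $z_\delta=(1-\delta)z+\delta k$. Choose a rational $\delta\in(0,1)$ so small that all strict inequalities between coordinates of $s$ persist in $s_\delta$, and likewise for $t$. The points of $(s,s_\delta]$ all have the same order and ties. They lie in $\operatorname{ri}K$, and they lie in $O$ because $O$ is open. The same holds for $(t,t_\delta]$.

By compactness, any path in $K\cap O$ is carried into $\operatorname{ri}K\cap O$ by $z\mapsto z_\eta$ for small $\eta>0$. Hence $s,t$ are connected in $K\cap O$ exactly when $s_\delta,t_\delta$ are connected in $\operatorname{ri}K\cap O$. Theorem 5.1 decides this. □

### 6.3. The hard cases

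To apply Lemma 4.1 we must simulate sums, although interval relations have no arithmetic.

**Definition 6.2.** A *signal system* over $\mathscr S$ has real variables, each with an integer *level*, and constraints of two kinds:

- $(\pm z,\pm z')\in T$, where $z$ has lower level than $z'$, and $T$ is a shape of a relation in $\mathscr S$ other than a single quadrant;
- $\pm z_1\pm\dots\pm z_r>0$, where the variables are distinct and have the same level.

The sums are listed so that each shares at most one variable with the union of the earlier sums.

**Lemma 6.3.** *Let $\{m\}\in\mathscr S$. Connectivity for signal systems over $\mathscr S$ reduces in PTIME to $\mathrm{Conn}(\mathscr S)$. A path with $k$ segments in the interval instance gives a path with at most $k$ segments in the signal system.*

**Proof.** Represent a time point $e$ by two intervals with $l_e\,\{m\}\,r_e$. A new interval $i$ with $l_e\,\{m\}\,i$ and $i\,\{m\}\,r_{e'}$ has endpoints $e,e'$. We denote it by $[e,e']$. Its presence enforces $e<e'$.

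For each variable $z$ take two points $p_z,q_z$, and let $\pi$ be the linear map given by $z=q_z-p_z$. Swapping the two points represents $-z$. Require all points of a lower level to precede all points of a higher level. For each sum $z_1+\dots+z_r>0$ of signed variables, require
$$p_{z_2}<q_{z_1},\quad p_{z_3}<q_{z_2},\quad\dots,\quad p_{z_1}<q_{z_r}.$$
Let $U$ be the solution set of these constraints. It is convex and relatively open.

We claim that $\pi(U)$ is exactly the solution set of the sums. Adding the displayed inequalities gives one inclusion. For the other, suppose that a sum has value $\sigma>0$. Place its points with $q_{z_n}=p_{z_n}+z_n$ and $p_{z_{n+1}}=q_{z_n}-\sigma/r$, which is consistent around the cycle. Each sum shares at most one variable with the earlier ones, so a translation makes its placement agree with theirs. Place the remaining variables freely and translate the levels apart. This also computes rational preimages in PTIME.

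For a constraint $(z,z')\in T$ on signed variables, where $T$ is the shape of a piece $P$ of $R\in\mathscr S$, impose
$$[q_z,q_{z'}]\ \ R\ \ [p_z,p_{z'}].$$
A path that starts in $P$ stays in $P$, so we may argue with $P$ in place of $R$. Both left endpoints precede both right endpoints. Hence $P$ holds exactly when $(z,z')\in T$.

The solution set is now the full preimage in $U$ of the solution set of the signal system. The map $\pi:U\to\pi(U)$ is open and has convex fibres, so it induces a bijection between the components of these two sets. It maps segments to segments or points. □

Write $x\rhd w$ for $x\ne0\vee w<0$. A signal system *expresses* $x\rhd w$ if it entails this condition and, on the set where the condition holds, its auxiliary variables can be chosen as continuous functions of $(x,w)$ that are rational at rational points.

**Lemma 6.4.** *Suppose that a shape $T$ occurring in $\mathscr S$ has a forward slit.*

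1. *We can express $x\rhd w$ whenever $x$ has lower level than $w$.*
2. *Suppose also that $T$ contains the origin, that a shape $T'$ occurring in $\mathscr S$ is not forward, and that both shapes have convex closure. Then we can express $x\rhd w$ whenever $x$ has higher level than $w$.*

*In each case at most one sum is used, and it consists of $w$ and an auxiliary variable.*

**Proof.** Normalize $T$ so that it contains $(\pm,+)$ and misses $(0,+)$.

(1) If $T$ misses the origin, then $(x,w)\in T$ is the required constraint by Lemma 6.1(3). Otherwise take $u$ at the level of $w$ and impose
$$(x,u)\in T,\qquad u-w>0.$$
If $x=0$, then $u\le0$, so $w<0$. Conversely, $u=|x|+\max(w,0)$ works whenever $x\rhd w$.

(2) Take $u$ at a level above that of $x$ and impose $(x,u)\in T$. If $T$ contains $(0,-)$, then its closure is the whole plane, so it contains all four quadrants. In that case also impose $(x,-u)\in T$. In either case, $x=0$ forces $u=0$, and $u=|x|$ is always allowed.

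Normalize $T'$ as in Lemma 6.1(4). Take $v$ at the level of $w$ and impose
$$(v,u)\in T',\qquad v-w>0.$$
Now $x=0$ gives $u=0$, then $v\le0$, then $w<0$. Conversely, suppose that $x\rhd w$ and put $u=|x|$. If $T'$ contains the origin, take $v=|x|+\max(w,0)$. Otherwise take $v=w+|x|+|w|/2$, which exceeds $w$ and is negative when $x=0$. □

**Proof of Theorem 6.1.** Lemma 6.2 and symmetry give the tractable cases. Suppose that $\mathscr S$ lies in none of the four classes. We construct a switch that is a signal system, with $x$ at level $1$ and $y$ at level $2$.

*Case 1: some shape $T$ has non-convex closure.* Normalize $T$ as in Lemma 6.1(1) and use the single constraint $(x,y)\in T$. Take a path in $T$ from a rational point with $x>0$ to a rational point with $y>0$. Membership in $T$ depends only on signs. We may therefore stretch positive coordinates and shrink negative coordinates until Definition 4.1(2) holds.

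*Case 2: all shapes have convex closure.* Some shape is not simple, since $\mathscr S\not\subseteq\mathscr F^\circ$. By Lemma 6.1(2) it has a slit, which by symmetry we take to be forward. Lemma 6.4(1) expresses $x\rhd y$.

If some shape has a backward slit, the mirror image of Lemma 6.4(1) expresses $y\rhd x$. Otherwise every non-simple shape has a forward slit. Since $\mathscr S\not\subseteq\mathscr F^\circ$, Lemma 6.1(3) shows that one of these shapes contains the origin. Since $\mathscr S\not\subseteq\mathscr F$, some shape is not forward. Then Lemma 6.4(2) expresses $y\rhd x$.

We have expressed both constraints of Example 4.1. Its path lifts continuously to the auxiliary variables, so we have a switch.

In both cases, the instances of Lemma 4.1 with sums $>0$ are signal systems. List the pairwise disjoint sums of that lemma first. Each remaining sum has two variables, one of which is new. Lemma 6.3 completes the reduction. □

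### 6.4. The length of paths

**Theorem 6.2.** *Let $\mathscr S\subseteq\mathscr A$ contain $\{m\}$. If all shapes occurring in $\mathscr S$ are simple, every yes-instance of $\mathrm{Conn}(\mathscr S)$ has a path with at most two segments. Otherwise $\mathrm{Conn}(\mathscr S)$ needs long paths. In particular, each of the four tractable classes needs long paths.*

**Proof.** A simple shape is a convex set with at most one point removed. The corresponding pieces are therefore tame, and Theorem 3.1 gives the first claim.

If some shape has non-convex closure, then Case 1 above and Lemmas 4.1 and 6.3 give long paths. In the remaining case some shape has a slit, say a forward one. Take variables $z_1,\dots,z_n$, with $z_k$ at level $-k$, and use Lemma 6.4(1) to express
$$z_k\rhd(-z_{k-1})\quad(k\ge2),\qquad z_k\rhd z_l\quad(l<k-1).$$
At most one of these variables can vanish at a time. The variable $z_1$ may change sign freely. For $k\ge2$, the variable $z_k$ may change sign exactly when $z_{k-1}$ is positive and $z_1,\dots,z_{k-2}$ are negative.

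These are the rules of the Chinese rings puzzle. Its state graph is a single path, the reflected Gray code, from $(-,\dots,-)$ to $(-,\dots,-,+)$. Along this path $z_1$ changes sign $2^{n-1}$ times. So the two ends are connected, but joining them takes at least $2^{n-1}$ segments. Lemma 6.3 turns the system into an interval instance of size polynomial in $n$. □

Thus *meets* and "does not start" already give a problem that is in PTIME but needs exponentially many moves. Jonsson and Bäckström [8] found a similar gap between existence and length in planning with acyclic dependencies. Here the acyclicity comes from the order of the endpoints, although that order changes along the path.

## 7. Future research

Several questions remain open.

- Theorem 6.1 uses *meets* to make intervals share endpoints. Subclasses without this relation may include further tractable cases.
- We have considered two given solutions. A classification for deciding whether the whole solution set is connected is still missing.
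- Lemma 5.1 suggests studying all relations definable over $(\mathbb R,<)$, whose consistency problems were classified in [10].
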